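\documentclass[10pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}
\newcommand{\one}{\mathbf 1}
\newcommand{\R}{\mathbb R}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cB}{\mathcal B}
\newcommand{\cW}{\mathcal W}

\title[Early fertility, birth control and turnpike]{A sharp threshold on early fertility for birth control and the turnpike property of Lotka--McKendrick models with diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.} We consider the linear Lotka--McKendrick system with diffusion, with a fertility $\beta(x,a)\ge0$ that depends on position, and with controls of arbitrary sign acting in an open subset $\omega$ of the habitat. It is commonly assumed that $\beta$ vanishes below a fixed age. We ask how much of this assumption is needed. Suppose that $\beta\le C\exp(-\rho(a)^2/a)$, with $\rho$ nondecreasing and $\rho(a)^2/a$ nonincreasing. If $\int_0\rho(a)\,da/a=\infty$, control of the births alone gives approximate controllability in one lifespan, stabilization at any exponential rate, and the exponential turnpike property. If the integral converges and $\omega$ is not dense, all three fail for some such $\beta$, which is smooth when the mortality is smooth: the adjoint generator has an eigenfunction supported in a ball disjoint from $\omega$. Null controllability by a control distributed over the young ages has a different threshold. It holds for all such $\beta$, after the transport time, if $\rho(a)|\log a|\to\infty$ as $a\to0$. It fails at all times for some such $\beta$ if $\liminf_{a\to0}\rho(a)|\log a|=0$ and $\omega$ is not dense.

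\smallskip
\noindent{\bf Keywords}: Birth control; unique continuation; quasi-analyticity; turnpike property; null controllability; population dynamics.

\section{Introduction}

The model of Lotka and McKendrick follows a population through the ages of its members. Once the individuals also move, a policy applied in one region can affect the whole habitat, because those born in that region have descendants elsewhere. This is why one may hope to regulate a population by acting on the births in a small part of its territory.

Turnpike theory describes such a regulation over a long period: an optimal policy keeps the population near the best steady state except at the beginning and at the end. For this to happen, every growing mode has to be within reach of the control. We study when this is so in the model of Bargo and Simpor\'e \cite{BS}:
\begin{equation}\label{sys}
\begin{cases}
\partial_ty+\partial_ay-\Delta y+\mu(a)y=\one_\omega(x)w(x,a,t)&\text{in }\Omega\times(0,A)\times(0,\infty),\\
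\partial_\nu y=0&\text{on }\partial\Omega\times(0,A)\times(0,\infty),\\
y(x,0,t)=\one_\omega(x)v(x,t)+\int_0^A\beta(x,a)y(x,a,t)\,da&\text{in }\Omega\times(0,\infty),\\
y(x,a,0)=y_0(x,a)&\text{in }\Omega\times(0,A).
\end{cases}
\end{equation}
Here:
\begin{itemize}
\item $\Omega\subset\R^d$, $d\ge1$, is a bounded connected open set with smooth boundary, and $\omega\subset\Omega$ is open and nonempty.
\item $y$ is the density of individuals and $A\in(0,\infty)$ is the maximal age.
\item $v$ is the \emph{birth control} and $w$ is a \emph{distributed control}. Both are square integrable. No sign constraint is imposed on the controls or on the state.
\item The mortality $\mu$ and the fertility $\beta$ satisfy
\[
(H_1)\quad 0\le\mu\in L^1_{loc}([0,A)),\qquad\qquad (H_2)\quad 0\le\beta\in L^\infty(\Omega\times(0,A)).
\]
\end{itemize}
These assumptions hold throughout, and $\pi(a)=\exp(-\int_0^a\mu)$ denotes the survival probability.

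In \cite{BS}, as in much of the literature, there is one more assumption:
\[
(\mathcal Null_\beta)\qquad\text{there is }a_b>0\text{ such that }\beta(x,a)=0\text{ for all }x\in\Omega\text{ and }a<a_b .
\]
It turns the adjoint system into a free heat equation at small ages, so that unique continuation applies. It may look like a technical convenience. Indeed, when $\beta$ does not depend on $x$, approximate controllability holds without it (Remark \ref{r:hom}). But the fertility in \cite{BS} does depend on $x$, and this raises a question.

\begin{quote}
\emph{In a heterogeneous habitat, how early may individuals reproduce before a local control loses its hold on the population?}
\end{quote}

We show that $(\mathcal Null_\beta)$ can be weakened but not removed, and we find the exact threshold within a class of monotone bounds on $\beta$. On the scale
\begin{equation}\label{scale}
\beta(x,a)\le C\exp\Big(-\frac1{a\,|\log a|^{\gamma}}\Big)\qquad\text{for small }a,
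\end{equation}
and for $\omega$ not dense in $\Omega$, the turnpike property holds for all such $\beta$ if and only if $\gamma\le2$.

\section{Well-posedness and a duality identity}

\noindent{\bf Notation.} Let $H=L^2(0,A;L^2(\Omega))$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ in both $H$ and $L^2(\Omega)$, and $\|\cdot\|_\omega$ for the norm of $L^2(\omega)$. The variable $x$ is often omitted. In operator formulas $\Delta$ is the Neumann Laplacian, and $\Pi_\xi$ is the spectral projector of $\sqrt{-\Delta}$ on $[0,\xi]$.

Solutions of \eqref{sys} are defined by integration along the characteristics. Put $z(t)=\int_0^A\beta(a)y(a,t)\,da$ and $b=z+\one_\omega v$. These are the natural and the total birth rates. For $w=0$,
\begin{equation}\label{char}
y(a,t)=\frac{\pi(a)}{\pi(a-t)}e^{t\Delta}y_0(a-t)\quad(a>t),\qquad y(a,t)=\pi(a)e^{a\Delta}b(t-a)\quad(a<t),
\end{equation}
and $z$ is determined by the Volterra equation
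\begin{equation}\label{volt}
z(t)=g(t)+\int_0^t\cK(a)b(t-a)\,da,\qquad \cK(a)=\one_{a<A}\,\beta(a)\pi(a)e^{a\Delta}.
\end{equation}
The contribution $g$ of the initial population vanishes for $t>A$ and satisfies $\|g(t)\|\le C\|y_0\|$. The free solutions form a $C_0$-semigroup on $H$, with generator $\mathcal A$, and $w$ is added by Duhamel's formula. Thus $y\in C([0,T];H)$ and
\begin{equation}\label{wp}
\sup_{t\le T}\|y(t)\|\le C_T\big(\|y_0\|+\|v\|_{L^2(\omega\times(0,T))}+\|w\|_{L^2(0,T;H)}\big).
\end{equation}

\begin{lemma}\label{l:dual}
Let $f\in H$ and $\varphi(a)=\int_a^A\frac{\pi(s)}{\pi(a)}e^{(s-a)\Delta}f(s)\,ds$. For every solution of \eqref{sys}, the function $\langle y(t),\varphi\rangle$ is absolutely continuous and
\[
\frac d{dt}\langle y,\varphi\rangle=\langle y,\beta\varphi(0)-f\rangle+\langle\one_\omega v,\varphi(0)\rangle+\langle\one_\omega w,\varphi\rangle .
\]
In particular $\mathcal A^*\varphi=\beta\varphi(0)-f$.
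\end{lemma}

\begin{proof}
Let $w=0$. By \eqref{char} and Fubini's theorem,
\[
\langle y(t),\varphi\rangle=\int_0^A\!\!\int_a^A\langle y(s,t+s-a),f(s)\rangle\,ds\,da=\int_0^A\!\!\int_t^{t+s}\langle y(s,t'),f(s)\rangle\,dt'\,ds .
\]
Since $y(s,t+s)=\pi(s)e^{s\Delta}b(t)$, the derivative is $\langle b(t),\varphi(0)\rangle-\langle y(t),f\rangle$, as claimed. Duhamel's formula gives the term in $w$.
\end{proof}

\section{Main Results}

We measure early fertility as follows.

\begin{definition}
A function $\rho:(0,A]\to[0,\infty)$ is \emph{admissible} if $\rho(a)$ is nondecreasing and $\rho(a)^2/a$ is nonincreasing. We then set
\[
\kappa(a)=e^{-\rho(a)^2/a},\qquad \cB_\rho=\{\beta:\ 0\le\beta(x,a)\le C_\beta\,\kappa(a)\ \text{a.e., for some constant }C_\beta\}.
\]
\end{definition}

A fertility satisfying $(\mathcal Null_\beta)$ belongs to every class $\cB_\rho$. The quantity $\rho(a)$ is a length: $\kappa(a)$ is the Gaussian factor for a newborn to have travelled the distance $2\rho(a)$ by age $a$.

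For the optimal control problem, let $w=0$, $N>0$ and $y_0,y_d,p_1\in H$. Let $(y_T,v_T)$ be the unique minimizer of
\[
J_T(v)=\frac N2\int_0^T\|y(t)-y_d\|^2dt+\frac12\int_0^T\|v(t)\|_\omega^2\,dt+\langle y(T),p_1\rangle .
\]
The time-independent solutions $(y,v)$ form a closed subspace of $H\times L^2(\omega)$. Let $(\bar y,\bar v)$ be the unique minimizer of $N\|y-y_d\|^2+\|v\|_\omega^2$ on this subspace.

\begin{theorem}[Above the threshold]\label{t:pos}
Let $\rho$ be admissible, with
\begin{equation}\label{nondini}
\int_0^A\frac{\rho(a)}a\,da=\infty .
\end{equation}
Let $\beta\in\cB_\rho$ and $w=0$.
\begin{enumerate}
\item For every $T\ge A$ and $y_0\in H$, the states $y(T)$ reached by birth controls are dense in $H$.
\item For every $\nu>0$ there is a bounded finite-rank operator $\Gamma:L^2(\Omega)\to L^2(\omega)$ such that the feedback $v(t)=\Gamma z(t)$ gives $\|y(t)\|+\|v(t)\|_\omega\le Ce^{-\nu t}\|y_0\|$.
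\item There are $C,\nu>0$, independent of $T,y_0,y_d,p_1$, such that for $0\le t\le T$
\begin{equation}\label{turnpike}
\|y_T(t)-\bar y\|+\|v_T-\bar v\|_{L^2(\omega\times((t-1)_+,t))}\le C\big(\|y_0-\bar y\|e^{-\nu t}+\|p_1-\bar p\|e^{-\nu(T-t)}\big),
\end{equation}
where $\bar p\in H$ is the steady adjoint state, defined in Section \ref{s:turnpike}.
\end{enumerate}
\end{theorem}

No condition on the reproduction number is needed. Our principal result is that \eqref{nondini} is necessary.

\begin{theorem}[Below the threshold]\label{t:neg}
Let $\rho$ be admissible with $\int_0^A\rho(a)\,da/a<\infty$. Let $B$ be a ball with $\overline B\subset\Omega\setminus\overline\omega$, and let $\lambda\in\R$. There are $\beta\in\cB_\rho$ and $\varphi\in H\setminus\{0\}$, supported in $\overline B\times[0,A/2]$ and with $\pi\beta$ and $\pi\varphi$ of class $C^\infty$, such that $\mathcal A^*\varphi=\lambda\varphi$ and
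\begin{equation}\label{hidden}
\langle y(t),\varphi\rangle=e^{\lambda t}\langle y_0,\varphi\rangle\qquad\text{for all }t\ge0,\ y_0\in H,\text{ and all controls }v,w .
\end{equation}
Hence \eqref{sys} is neither approximately nor null controllable in any time. If $\lambda>0$ and $\langle y_0,\varphi\rangle\ne0$, every controlled trajectory grows exponentially. In that case the system is not stabilizable, and $\|y_T(T/2)-\bar y\|\to\infty$ as $T\to\infty$.
\end{theorem}

Thus, for admissible $\rho$ and $\omega$ not dense in $\Omega$, each of the three properties in Theorem \ref{t:pos} holds for all $\beta\in\cB_\rho$ if and only if \eqref{nondini} holds.

\begin{remark}
In Theorem \ref{t:neg} the control may act at all ages and everywhere outside an arbitrarily small ball. The condition $\langle y_0,\varphi\rangle\neq0$ holds on a dense open subset of the nonnegative data. If $\mu$ is continuous on $[0,A)$, then $\beta$ is $C^1$, as required in \cite{BS}. Moreover, the function $\beta(x,\cdot)$ that we construct vanishes near $a=0$ for each $x$. So every location has a positive age of maturity, and only the uniformity in $(\mathcal Null_\beta)$ is lost.
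\end{remark}

The assumption $(\mathcal Null_\beta)$ is also used in \cite[Proposition 3.1]{BS}, following \cite{MTZ}, for null controllability by a distributed control. Here the threshold is different.

\begin{theorem}[Null controllability]\label{t:null}
Let $\rho$ be admissible and $L_\rho=\liminf_{a\to0}\rho(a)|\log a|$.
\begin{enumerate}
\item Let $L_\rho=\infty$, $\beta\in\cB_\rho$, $0<a_0\le A$ and $T>A-a_0$. For every $y_0\in H$ there is $w\in L^2(\omega\times(0,a_0)\times(0,T))$ such that $y(T)=0$, with $v=0$.
\item Let $L_\rho=0$ and let $\omega$ be not dense in $\Omega$. There is $\beta\in\cB_\rho$, with $\pi\beta\in C^\infty$, such that \eqref{sys} is not null controllable in any time, even with both controls and with $w$ acting at all ages.
\end{enumerate}
\end{theorem}

\begin{remark}
The time $A-a_0$ cannot be lowered \cite[Proposition A.1]{BS}. The scale \eqref{scale} corresponds to $\rho=|\log a|^{-\gamma/2}$ near $0$. On it, null controllability holds for $\gamma<2$ and can fail for $\gamma>2$. We do not settle the case $0<L_\rho<\infty$, which includes $\gamma=2$. For $\rho=1/(|\log a|\log|\log a|)$ near $0$, Theorems \ref{t:pos} and \ref{t:null}(2) both apply. This gives populations that are approximately controllable and stabilizable at any rate, but never null controllable.
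\end{remark}

We now compare these statements with earlier work.

Concerning controllability, Kavian and Traor\'e \cite{KT} obtained approximate controllability by birth control for a nonlinear model, from unique continuation for the heat equation. Low-frequency and long-time results are in \cite{SNTS}. For distributed controls and a fertility independent of $x$, Hegoburu and Tucsnak \cite{HT} proved null controllability when all ages are controlled. Maity, Tucsnak and Zuazua \cite{MTZ} localized the control in age, using an initial period of infertility. Simpor\'e and Biccari \cite[Remark 1.2]{SB} stress that their proof for a size-structured model depends on this hypothesis. More recently, Olive \cite{Oli} reduced null controllability to the Fattorini--Hautus test for systems that are null controllable up to finite-dimensional spaces, with an application to an age-structured model without diffusion. Theorem \ref{t:neg} shows that this test can fail for \eqref{sys}.

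The test is known to fail for some heat equations with a kernel that is nonlocal in space \cite{Oli}. Positive results there assume analyticity of the kernel \cite{FLZ} or exponential vanishing in time \cite{BH}. Compactly supported eigenfunctions are also known for elliptic operators with rough leading coefficients \cite{Fil}. In our setting the diffusion is the Laplacian, and the only free coefficient is smooth, nonnegative and local in $x$.

Concerning optimal control, it is well known that stabilizability and detectability lead to the exponential turnpike property \cite{PZ,TZZ,GSS}. We claim no novelty for this step, and prove it only because the control operator is unbounded. In \cite[Theorem 3.5]{BS} the property is stated for \eqref{sys} under $(\mathcal Null_\beta)$, and the argument uses a stable free semigroup and null controllability by birth control. The explicit control given there for the latter involves a division by $\one_\omega$ and cancels the natural births only inside $\omega$. We neither use nor assert that null controllability statement.

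To our knowledge, the following points are new:
\begin{itemize}
\item a smooth nonnegative fertility whose adjoint generator has a compactly supported eigenfunction;
\item the exact condition \eqref{nondini} that replaces $(\mathcal Null_\beta)$ for birth control;
\item null controllability for space-dependent fertilities that may be positive at all positive ages, and the fact that it needs more than \eqref{nondini}.
\end{itemize}

Sections \ref{s:pos} and \ref{s:turnpike} prove Theorem \ref{t:pos}. Section \ref{s:neg} proves Theorem \ref{t:neg}, using a one-dimensional lemma proved in Appendix \ref{app}. Section \ref{s:null} proves Theorem \ref{t:null}, and Section \ref{s:open} lists open problems.

We use three classical results.
\begin{itemize}
\item[(F1)] (Levinson, Beurling; see \cite[Chapter VII]{Koo}.) Let $m$ be a finite complex measure on $\R$ with $|m|([\xi,\infty))\le Ce^{-\theta(\xi)}$ for $\xi\ge1$, where $\theta\ge0$ is nondecreasing and $\int_1^\infty\theta(\xi)\xi^{-2}d\xi=\infty$. If the Fourier transform of $m$ vanishes on an interval, then $m=0$.
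\item[(F2)] (\cite{FI,FGGP}.) The Neumann heat equation on a smooth bounded connected domain is null controllable from any nonempty open set in any time $\delta\in(0,1]$, by a linear control map of norm at most $e^{C/\delta}$.
\item[(F3)] (\cite{LR}; see \cite{Lu} for the Neumann condition.) For each nonempty open $\omega'\subset\Omega$ there is $C_0>0$ with $\|\Pi_\xi f\|\le C_0e^{C_0\xi}\|\Pi_\xi f\|_{\omega'}$ for all $\xi\ge0$ and $f\in L^2(\Omega)$.
\end{itemize}

\section{Proof of approximate controllability and stabilization by birth control}\label{s:pos}

For admissible $\rho$ define
\[
\theta(\xi)=\inf_{0<a\le A}\Big(\frac{\rho(a)^2}a+a\xi^2\Big),\qquad M=e^{-\theta(\sqrt{-\Delta})} .
\]
The function $\theta$ is nonnegative and nondecreasing, and $M$ is an injective self-adjoint contraction. By the spectral theorem,
\begin{equation}\label{factor}
\kappa(a)e^{a\Delta}=MQ(a)=Q(a)M\qquad\text{with }\|Q(a)\|\le1 .
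\end{equation}
The function $\rho(a)/a$ is nonincreasing. Let $a_\xi$ be the length of the interval $\{a:\rho(a)/a>\xi\}$. Then
\begin{equation}\label{theta}
\theta(\xi)\ge\tfrac12a_\xi\xi^2 .
\end{equation}
For $a\ge a_\xi/2$ this bound comes from the term $a\xi^2$. For $a<a_\xi/2$ it comes from $\rho(a)^2/a\ge\rho(a_\xi/2)^2/(a_\xi/2)$.

\begin{lemma}\label{l:uc}
Assume \eqref{nondini}. Then $M$ is compact, and $Mf=0$ in $\omega$ implies $f=0$.
\end{lemma}

\begin{proof}
We have $\int_0^\infty a_\xi\,d\xi=\int_0^A\rho(a)\,da/a=\infty$ and $a_\xi\le A$. By \eqref{theta}, $\int_1^\infty\theta(\xi)\xi^{-2}d\xi=\infty$. In particular $\theta(\xi)\to\infty$, so $M$ is compact.

Let $u=Mf$ vanish in $\omega$, and let $\phi\in C_c^\infty(\omega)$. By finite speed of propagation, $\langle\cos(s\sqrt{-\Delta})u,\phi\rangle=0$ for small $|s|$. This function of $s$ is the Fourier transform of an even discrete measure, whose total variation on $[\xi,\infty)$ is at most $e^{-\theta(\xi)}\|f\|\|\phi\|$. By (F1) the measure is zero. Hence the projection of $u$ on each eigenspace of $\Delta$ vanishes in $\omega$. Eigenfunctions are analytic and $\Omega$ is connected, so $u=0$ and $f=0$.
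\end{proof}

\begin{proof}[Proof of Theorem \ref{t:pos}(1)]
By linearity let $y_0=0$. Suppose that $\psi\in H$ is orthogonal to every $y(T)$. Let $q$ solve
\begin{equation}\label{adj}
q(t)=\one_{t<A}\,\pi(t)e^{t\Delta}\psi(t)+\int_0^t\cK(a)^*q(t-a)\,da .
\end{equation}
Since $T\ge A$, formulas \eqref{char} and \eqref{volt} give
\[
\langle y(T),\psi\rangle=\int_0^A\langle b(T-t),\pi(t)e^{t\Delta}\psi(t)\rangle\,dt=\int_0^T\langle\one_\omega v(T-t),q(t)\rangle\,dt .
\]
So $q(t)=0$ in $\omega$ for a.e.\ $t<T$. By \eqref{factor}, $\cK(a)^*=MQ(a)\,\pi(a)\beta(a)/\kappa(a)$ for $a<A$, and the multiplier $\pi\beta/\kappa$ is bounded. The first term in \eqref{adj} also lies in the range of $M$. Thus $q(t)$ lies in that range, and Lemma \ref{l:uc} gives $q=0$ on $(0,T)$. Then \eqref{adj} gives $\psi=0$.
\end{proof}

\begin{remark}\label{r:hom}
If $\beta=\beta(a)$, then $q(t)=e^{t\Delta}\tilde q(t)$, where $\tilde q=\pi\psi+(\pi\beta)*\tilde q$. So $q(t)$ is analytic in $x$, and part (1) holds for every bounded $\beta$. The threshold is an effect of spatial heterogeneity.
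\end{remark}

\begin{proof}[Proof of Theorem \ref{t:pos}(2)]
Each cohort receives a single impulse, at birth, and the feedback is in the spirit of the impulse stabilization of \cite{PWX}. Fix $\varepsilon>0$ with $C_\beta\varepsilon Ae^{\nu A}\le\frac12$, and choose $\xi$ with $\|M(I-\Pi_\xi)\|\le\varepsilon/2$. By Lemma \ref{l:uc}, $M\one_\omega$ has dense range. Since $\Pi_\xi$ has finite rank, there is $\Gamma=\Gamma\Pi_\xi$ with $\|M\Pi_\xi+M\one_\omega\Gamma\|\le\varepsilon/2$. By \eqref{factor},
\begin{equation}\label{smallK}
\|\cK(a)(I+\one_\omega\Gamma)\|\le C_\beta\|M(I+\one_\omega\Gamma)\|\le C_\beta\varepsilon .
\end{equation}
With $v=\Gamma z$, equation \eqref{volt} is therefore a contraction for the norm $\sup_te^{\nu t}\|z(t)\|$. So $\|z(t)\|\le Ce^{-\nu t}\|y_0\|$, and \eqref{char} concludes the proof.
\end{proof}

\section{Proof of the exponential turnpike property}\label{s:turnpike}

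\begin{proof}[Proof of Theorem \ref{t:pos}(3)]
{\bf Step 1: the steady adjoint state.} Put $(Eb)(a)=\pi(a)e^{a\Delta}b$ and $\cK_0=\int_0^A\cK(a)\,da$. The steady pairs are the $(Eb,v)$ with $(I-\cK_0)b-\one_\omega v=0$. This constraint map is onto. Indeed, it sends $((I+\one_\omega\Gamma)z,\Gamma z)$ to $z-\cK_0(I+\one_\omega\Gamma)z$, and \eqref{smallK} applies. So there is a multiplier $\bar q\in L^2(\Omega)$ with
\[
(I-\cK_0^*)\bar q=NE^*(\bar y-y_d),\qquad \bar v=-\bar q|_\omega .
\]
Let $\bar p$ be the function $\varphi$ of Lemma \ref{l:dual} for $f=\beta\bar q+N(\bar y-y_d)$. Then $\bar p(0)=E^*f=\bar q$. For $\tilde y=y-\bar y$ and $\tilde v=v-\bar v$, the lemma gives
\[
\frac d{dt}\langle\tilde y,\bar p\rangle=-N\langle\tilde y,\bar y-y_d\rangle-\langle\tilde v,\bar v\rangle .
\]
Hence, up to a constant,
\[
J_T=\frac12\int_0^TD(t)\,dt+\langle\tilde y(T),\zeta\rangle,\qquad D=N\|\tilde y\|^2+\|\tilde v\|_\omega^2,\quad\zeta=p_1-\bar p .
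\]
The minimizer is linear in $(\tilde y(0),\zeta)$, so we treat these data separately. Averaging \eqref{wp} over the initial time gives
\begin{equation}\label{local}
\|\tilde y(t)\|^2\le C\int_{(t-1)_+}^tD(s)\,ds+C\one_{t<1}\|\tilde y(0)\|^2 .
\end{equation}

{\bf Step 2: $\zeta=0$.} Compare the minimizer on $[t,T]$ with the feedback of part (2). This gives $\int_t^TD\le C\|\tilde y(t)\|^2$. By \eqref{local}, $\int_t^TD\le\frac C{1+C}\int_{t-1}^TD$ for $t\ge1$. Hence $\int_t^TD\le Ce^{-2\nu t}\|\tilde y(0)\|^2$ for some $\nu>0$.

{\bf Step 3: $\tilde y(0)=0$.} Test the Euler equation with the trajectory that equals the minimizer on $[0,t]$ and then follows the feedback of rate $1$. We obtain
\[
\int_0^tD\le C\|\tilde y(t)\|\Big(\int_t^Te^{t-s}D(s)^{1/2}ds+e^{t-T}\|\zeta\|\Big).
\]
By \eqref{local} and the Cauchy--Schwarz inequality,
\[
\int_0^tD\le C\int_t^Te^{t-s}D(s)\,ds+Ce^{2(t-T)}\|\zeta\|^2 .
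\]
In particular $\int_0^TD\le C\|\zeta\|^2$. Multiply by $e^{2\nu(T-t)}$, with $\nu\le\frac14$, and integrate over $(0,T)$. With $I=\int_0^Te^{2\nu(T-s)}D(s)\,ds$ this gives
\[
\frac1{2\nu}\Big(I-\int_0^TD\Big)\le CI+C\|\zeta\|^2,
\]
where $C$ does not depend on $\nu$. For small $\nu$ we get $I\le C\|\zeta\|^2$.

Steps 2 and 3, together with \eqref{local}, prove \eqref{turnpike}.
\end{proof}

\section{Construction of a hidden mode}\label{s:neg}

Write $\cP=-(\partial_a+\Delta)$. This is the heat operator with $-a$ as time. Theorem \ref{t:neg} rests on the following statement.

\begin{proposition}\label{p:main}
Let $\rho:(0,A]\to[0,\infty)$ be nondecreasing, with $\int_0^A\rho(a)\,da/a<\infty$. Let $B\subset\R^d$ be a ball. There are real functions $p,k\in C^\infty(\R^d\times[0,\infty))$, supported in $\overline B\times[0,A/2]$, such that $q=p(\cdot,0)$ is not identically zero and
\begin{equation}\label{maineq}
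\cP p(x,a)=k(x,a)\,q(x),\qquad 0\le k(x,a)\le Ce^{-\rho(a)^2/a}.
\end{equation}
For each $x$, the function $k(x,\cdot)$ vanishes near $a=0$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{t:neg}]
Set $\beta=e^{\lambda a}k/\pi$ and $\varphi=e^{\lambda a}p/\pi$. Since $\pi\ge\pi(A/2)>0$ on the supports, $\beta\in\cB_\rho$. We have $\varphi(0)=q$ and $\cP(\pi\varphi)=\pi(\beta q-\lambda\varphi)$. Also $\pi\varphi$ vanishes near $\partial\Omega$ and near $a=A$. By Duhamel's formula, $\varphi$ is the function of Lemma \ref{l:dual} for $f=\beta q-\lambda\varphi$. As $\varphi$ vanishes over $\omega$, the lemma gives \eqref{hidden}. The other assertions follow from \eqref{hidden}.
\end{proof}

The plan for Proposition \ref{p:main} is as follows. We take $q$ very flat at $\partial B$ and oscillating there. We solve $\cP u=0$ from $u(\cdot,0)=q$, which is the ill-posed direction, and cut $u$ off at an age where it has become much smaller than $q$. This leaves a small source. We then add solutions that vanish at $a=0$ and whose sources have the sign of $q$, until the whole source has that sign.

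Shrinking $B$, we may assume that its radius satisfies $R^2\le A$. Parabolic scaling replaces $\rho$ by $\rho(R^2a)/R$. So we may assume that $B$ is the unit ball and $A=1$. All functions below are radial, and $r=|x|$.

\subsection{The weight}

The Dini condition is used only in the next lemma.

\begin{lemma}\label{l:F}
There is a series $F(\tau)=\sum_{j\ge1}c_je^{-2^j\tau}$, with $c_j>0$ and convergent for $\tau>0$, with the following properties. If $s=|F'|/F$, then as $\tau\downarrow0$
\begin{equation}\label{Fprop}
|F^{(m)}|\asymp s^mF\ \text{ for each }m,\qquad \tau s\to\infty,\qquad s\le F,\qquad s\,\rho(1/F)\to0 .
\end{equation}
\end{lemma}

\begin{proof}
Choose $0<\delta_n\le2^{-n}$ with $\int_0^1\min(\rho,\delta_n)\,da/a\le2^{-n}$, and let $\tilde\rho=\sum_n\min(\rho,\delta_n)$. This function is nondecreasing and satisfies the Dini condition. Since $\rho(0^+)=0$, we have $\rho=o(\tilde\rho)$ at $0$.

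Let $u_j$ be the length of the interval $\{u>0:\tilde\rho(e^{-u})>2^{-j}\}$. Then $\sum_j2^{-j}u_j\le2\int_0^1\tilde\rho\,da/a<\infty$. Put
\[
l_j=u_{j+1}+j+1,\qquad\tau_j=\sum_{i\ge j}2^{-i}l_i,
\]
so that $\tau_j\downarrow0$. Define $E_j(\tau)=c_je^{-2^j\tau}$ by $E_1(\tau_1)=1$ and $E_{j+1}(\tau_{j+1})=E_j(\tau_{j+1})$. Then $E_{i+1}/E_i=\exp(-2^i(\tau-\tau_{i+1}))$.

Let $\tau\in[\tau_{j+1},\tau_j]$ with $j\ge2$. The ratio $E_{i+1}/E_i$ is at most $1$ for $i=j$ and at most $e^{-i}$ for $i>j$. It is at least $1$ for $i=j-1$ and at least $e$ for $i<j-1$. Hence
\[
2^{jm}E_j\le|F^{(m)}|=\sum_i2^{im}E_i\le C_m2^{jm}E_j .
\]
This proves convergence, $s\asymp2^j$, and the first property. The second follows from $2^j\tau\ge l_{j+1}/2$. Finally $F\ge E_j(\tau_j)\ge e^{l_{j-1}}=e^{u_j+j}$. So $F\ge s$ for large $j$, and $\tilde\rho(1/F)\le2^{-j}$, which gives the last property.
\end{proof}

By \eqref{Fprop}, $|s'|\le Cs^2$ and $|(\log|F^{(m)}|)'|\le C_ms$. Therefore, for small $h$ and $\tau$,
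\begin{equation}\label{slow}
s\text{ and }F^{(m)}\text{ vary by a factor }1+O_m(h)\text{ on }\{\tau':|\tau'-\tau|\le h/s(\tau)\}.
\end{equation}
From now on $s$ and the derivatives of $F$ are evaluated at $\tau=1-|x|^2$. On $B$ set
\[
G(x)=F(1-x\cdot x),\qquad q=e^{-G}\Big(\cos\frac G4-\frac12\Big),\qquad\alpha(x)=\frac\varepsilon{F''} .
\]
The small constant $\varepsilon$ is fixed in the next lemma, and we require $\alpha\le\frac1{10}$. The function $G$ is convex and increases with $r$, while $\alpha$ decreases with $r$. As $r\to1$,
\begin{equation}\label{sizes}
|\nabla G|\asymp sG,\qquad\alpha\asymp\frac1{s^2G},\qquad\alpha|\nabla G|^2\asymp G .
\end{equation}

\subsection{The backward heat flow of $q$}

\begin{lemma}\label{l:u}
For small $\varepsilon$ there is a radial $u\in C^\infty(B\times[0,\infty))$ with $\cP u=0$ and $u(\cdot,0)=q$, such that for $r$ near $1$, $0\le a\le4\alpha(x)$ and every multi-index $\sigma$,
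\[
|\partial_{x,a}^\sigma u|\le C_\sigma G^{4|\sigma|}\exp\big(-G-\tfrac13a|\nabla G|^2\big).
\]
\end{lemma}

\begin{proof}
The functions $G$ and $q$ extend holomorphically to the tube $B+i\R^d$, and are bounded over compact subsets of $B$. With $E_j=E_j(1-|x|^2)$,
\[
G(x+i\xi)=\sum_jE_j\,e^{-2^j|\xi|^2}e^{i2^{j+1}x\cdot\xi}.
\]
We use $|\sin t|\le|t|$, and $1-e^{-b}\cos t\le b+t^2/2$ for $b\ge0$. Together with $|F'|\le F''$ they give
\[
|\operatorname{Im}G(x+i\xi)|\le|\nabla G(x)\cdot\xi|,\qquad\operatorname{Re}G(x+i\xi)\ge G(x)-3F''|\xi|^2 .
\]
Therefore
\begin{equation}\label{qtube}
|q(x+i\xi)|\le2\exp\big(-G(x)+3F''|\xi|^2+\tfrac14|\nabla G(x)\cdot\xi|\big).
\end{equation}
Let $g_a(\xi)=(4\pi a)^{-d/2}e^{-\xi\cdot\xi/4a}$ and
\[
u(x,a)=\int_{\R^d}g_a(\xi)\,q(x+i\xi)\,d\xi .
\]
This function is real, radial and smooth up to $a=0$, where it equals $q$. It satisfies $\cP u=0$, because $\Delta_\xi=-\Delta_x$ on holomorphic functions.

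Let $0<a\le5\alpha(x)$ and $x'=x+2a\nabla G(x)$. Then $|x'-x|\le C\varepsilon/s$. By \eqref{slow}, for small $\varepsilon$ and $r$ near $1$,
\[
x'\in B,\qquad|\nabla G(x')|\le2|\nabla G(x)|,\qquad 3F''(1-|x'|^2)\le\frac1{8a}.
\]
Shifting the contour gives $u(x,a)=\int g_a(\xi-2ia\nabla G(x))\,q(x'+i\xi)\,d\xi$. The shifted kernel has modulus $e^{a|\nabla G(x)|^2}g_a(\xi)$. By convexity, $G(x')\ge G(x)+2a|\nabla G(x)|^2$. Applying \eqref{qtube} at $x'$ we find
\[
|u(x,a)|\le2e^{-G-a|\nabla G|^2}\int g_a(\xi)\,e^{|\xi|^2/8a+|\nabla G(x')\cdot\xi|/4}\,d\xi\le Ce^{-G-a|\nabla G|^2/2}.
\]
In the last step we used $\int g_{2a}(\xi)e^{|h\cdot\xi|}d\xi\le2e^{2a|h|^2}$ with $|h|\le|\nabla G(x)|/2$.

For the derivatives, apply interior estimates for the heat equation on the cylinder $\{|\tilde x-x|\le G(x)^{-2},\ a\le\tilde a\le a+G(x)^{-4}\}$. Since $s\le G$, we have $G^{-4}=o(\alpha)$. On this cylinder $G$ varies by $O(1)$, and $\alpha$ and $|\nabla G|$ vary by a factor $1+o(1)$. The stated bound follows.
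\end{proof}

Let $\chi$ be smooth, equal to $1$ on $[0,3]$ and to $0$ on $[4,\infty)$. Set $u_1=\chi(a/\alpha(x))u$ and $f_1=\cP u_1$. Each derivative of $1/\alpha$ is bounded by a power of $G$ near $\partial B$. So all derivatives of $u_1$ tend to zero as $r\to1$. The source $f_1$ is supported in $3\alpha\le a\le4\alpha$. By Lemma \ref{l:u} and \eqref{sizes}, there is $c>0$ such that
\begin{equation}\label{small}
|\partial^\sigma f_1|\le C_\sigma e^{-(1+c)G}\qquad\text{for all }\sigma .
\end{equation}

\subsection{Nodal shells and sources with the sign of $q$}

Near $\partial B$, the function $q$ vanishes on the spheres where $G=8\pi n\pm4\pi/3$. Call their radii $r_n\pm\ell_n$, and put
\[
X=\frac{r-r_n}{\ell_n},\qquad S_n=\{|X|\le9/2\},\qquad\alpha_n=\alpha(r_n).
\]
By \eqref{Fprop}, $\partial_r^mG=O(G^{1-m}(\partial_rG)^m)$. With \eqref{slow}, this shows that $G$ is asymptotically affine on the scale $1/\partial_rG$. Thus $G(r_n+\ell_nX)-8\pi n\to4\pi X/3$ in $C^\infty_{loc}(\R)$. For $n\ge n_0$, with $n_0$ large, we deduce three facts.
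\begin{itemize}
\item[(a)] $(r_{n+1}-r_n)/\ell_n\to6$ and $\ell_{n+1}/\ell_n\to1$. So the shells $\{|X|\le7/2\}$ cover $\{r_{n_0}\le r<1\}$, and only consecutive shells $S_n$ meet.
\item[(b)] On $S_n$, $q=e^{-8\pi n}(1-X^2)\gamma_n(X)$, where $\gamma_n$ converges in $C^\infty([-9/2,9/2])$ to a positive function.
\item[(c)] $\alpha/\alpha_n\to1$ uniformly for bounded $X$. Also $\ell_n^2/\alpha_n\to0$ and $\ell_n^{-1}\le Cn^2$, by \eqref{sizes}.
\end{itemize}

The next lemma is proved in Appendix \ref{app}.

\begin{lemma}\label{l:bump}
There are $T_0>1$ and $U,K\in C^\infty(\R^2)$, supported in $[-4,4]\times[-T_0,T_0]$, such that
\[
U_t-U_{XX}=(1-X^2)K,\qquad|U_X|+|U_{XX}|\le CK,\qquad K>0\ \text{ on }(-4,4)\times[-1,1].
\]
\end{lemma}

No such function exists with support in $|X|\le3$, as one sees by testing against $e^{\pi^2t/4}\cos(\pi X/2)$. This explains the constant $\frac12$ in the definition of $q$: it makes the negative shells twice as wide as the positive ones.

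We transplant $U$ to $S_n$. Let $\Phi_n=X+\ell_nP_n(X)$, where $P_n$ is the product of $(1-X^2)^2$ and the affine function determined by $P_n''(\pm1)=-(d-1)/(r_n\pm\ell_n)$. Then
\[
\ell_n^2|\nabla\Phi_n|^2=(1+\ell_nP_n')^2,\qquad\ell_n^2\Delta\Phi_n=\ell_nP_n''+\frac{(d-1)\ell_n}r(1+\ell_nP_n').
\]
The three functions $\Phi_n^2-X^2$, $\ell_n^2|\nabla\Phi_n|^2-1$ and $\ell_n^2\Delta\Phi_n$ vanish at $X=\pm1$. Each is therefore $1-X^2$ times a function that is $O(\ell_n)$ in every $C^m([-9/2,9/2])$. For $b\in\R$ define
\[
U_{n,b}(x,a)=e^{-8\pi n}\ell_n^2\,U\Big(\Phi_n,\frac{b-a}{\ell_n^2}\Big)
\]
on $S_n$, and extend it by zero. Then
\[
\cP U_{n,b}=e^{-8\pi n}\big[(1-\Phi_n^2)K+(1-\ell_n^2|\nabla\Phi_n|^2)U_{XX}-\ell_n^2\Delta\Phi_n\,U_X\big].
\]
By (b), (c) and Lemma \ref{l:bump}, after increasing $n_0$,
\begin{equation}\label{Knb}
\cP U_{n,b}=K_{n,b}\,q,\qquad K_{n,b}\ge c\,K\Big(\Phi_n,\frac{b-a}{\ell_n^2}\Big)\ge0,\qquad|\partial^\sigma K_{n,b}|\le C_\sigma n^{4|\sigma|}.
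\end{equation}
We also take $n_0$ so large that $(T_0+1)\ell_n^2\le\alpha_n/2$ for $n\ge n_0$.

\subsection{Proof of Proposition \ref{p:main}}

{\bf Step 1: removing the source from the centre.} Let $\zeta$ be a smooth radial cutoff, equal to $1$ for $r\le r_{n_0}$ and supported in $\{\alpha\ge\frac56\alpha_{n_0}\}$. Then $\zeta f_1$ vanishes unless $\frac52\alpha_{n_0}\le a\le\frac25$.

In the ball $\{r<3\}$, with the Neumann condition, solve $\cP h=\zeta f_1$ for decreasing $a$, starting from $h=0$ at $a=\frac25$. Between the ages $\frac52\alpha_{n_0}$ and $2\alpha_{n_0}$, drive $h$ to zero by a control supported in $\{2<r<3\}$, using (F2). Extend $h$ by zero to all other ages and average it over the orthogonal group. By hypoellipticity, $h$ is smooth in $\{r<2\}\times\R$.

Put $u_2=u_1-\zeta h$ and $f_2=\cP u_2$. Then $u_2(\cdot,0)=q$. The source $f_2$ vanishes for $r\le r_{n_0}$, is supported in $2\alpha(x)\le a\le\frac25$, and equals $f_1$ near $\partial B$. In particular it satisfies \eqref{small}.

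\smallskip
{\bf Step 2: making the source divisible by $q$.} Let $\eta_0\in C_c^\infty(-\frac12,\frac12)$ equal $X^2/2$ near $0$. Set
\[
u_3=u_2+\sum_{\varrho=r_n\pm\ell_n>r_{n_0}}\ell_n^2\,\eta_0\Big(\frac{r-\varrho}{\ell_n}\Big)f_2(\varrho,a),\qquad f_3=\cP u_3 .
\]
At $r=\varrho$, the added term contributes $-f_2(\varrho,a)$ to $f_3$. So $f_3$ vanishes on every nodal sphere of $q$. It also vanishes for $r\le r_{n_0}$, and satisfies \eqref{small} with a smaller $c$. By (b) and (c), $k_3=f_3/q$ is smooth in $B\times[0,\infty)$, and there is $c_1>0$ such that
\begin{equation}\label{k3}
|\partial^\sigma k_3|\le C_\sigma e^{-c_1n}\qquad\text{on }S_n,\text{ for all }\sigma .
\end{equation}
Over $S_n$, the function $k_3$ is supported in an interval of ages $I_n\subset[\frac32\alpha_n,\frac25]$. For all large $n$ we take $I_n=[\frac32\alpha_n,5\alpha_n]$.

\smallskip
{\bf Step 3: correcting the sign.} Let $Z_n$ be the set of $b\in\ell_n^2\mathbb Z$ at distance at most $\ell_n^2$ from $I_n$. For a constant $\Theta>0$ put
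\[
p=u_3+\Theta\sum_{n\ge n_0}e^{-c_1n}\sum_{b\in Z_n}U_{n,b},\qquad k=k_3+\Theta\sum_{n\ge n_0}e^{-c_1n}\sum_{b\in Z_n}K_{n,b}.
\]
The sums are locally finite in $B$, with bounded overlap. The terms of index $n$ are supported in $\alpha_n\le a\le\frac12$. Hence $p(\cdot,0)=q$ and $\cP p=kq$ in $B\times[0,\infty)$.

By \eqref{Knb}, $\sum_{b\in Z_n}K_{n,b}\ge c>0$ on $\{|X|\le7/2\}\times I_n$, uniformly in $n$. By (a) and \eqref{k3}, we get $k\ge0$ when $\Theta$ is large.

All derivatives of $p$ and $k$ tend to zero as $r\to1$, uniformly in $a$. So their extensions by zero are smooth, and $\cP p=kq$ holds on $\R^d\times[0,\infty)$.

\smallskip
{\bf Step 4: the size of $k$.} The function $k$ vanishes outside the shells $S_n$. Over $S_n$ it is at most $Ce^{-c_1n}$ and vanishes for $a<\alpha_n/2$. For large $n$ it also vanishes for $a>6\alpha_n$, and $6\alpha_n\le1/G(r_n)$ by \eqref{sizes}. So on its support over $S_n$, with $s$ and $G$ evaluated at $r_n$,
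\[
\frac{\rho(a)^2}a\le\frac{2\rho(1/G)^2}{\alpha_n}\le C\big(s\,\rho(1/G)\big)^2G=o(n),
\]
by the last property in \eqref{Fprop}. On the finitely many remaining shells, $\rho(a)^2/a$ is bounded on the support of $k$. This proves \eqref{maineq}. \qed

\section{Proof of the null controllability results}\label{s:null}

\subsection{A quantitative form of Lemma \ref{l:uc}}

In this subsection and the next, $L_\rho=\infty$. For any $L$ and large $\xi$, the age $a=L/(\xi\log\xi)$ then satisfies $\rho(a)/a>\xi$. By \eqref{theta},
\begin{equation}\label{thetalog}
\theta(\xi)\,\frac{\log\xi}\xi\to\infty .
\end{equation}

\begin{lemma}\label{l:quant}
For all large $\ell$ there is $\Gamma:L^2(\Omega)\to L^2(\omega)$ with
\[
\|\Gamma\|\le\sqrt2\,e^{\ell^{3/2}},\qquad\|M(I+\one_\omega\Gamma)\|\le\sqrt2\,e^{-\ell}.
\]
\end{lemma}

\begin{proof}
By Douglas' factorization lemma \cite{Dou}, it suffices to prove
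\[
\|Mf\|\le e^{\ell^{3/2}}\|Mf\|_\omega+e^{-\ell}\|f\| .
\]
Since $\|M\|\le1$, we may assume that $\|f\|=1$ and that $u=Mf$ satisfies $\|u\|_\omega\le e^{-\ell^{3/2}}$. We must show $\|u\|\le e^{-\ell}$.

Fix a ball $\omega'\Subset\omega$ and let $W(s)=\cos(s\sqrt{-\Delta})u|_{\omega'}$, an even function of $s$. By finite speed of propagation, $\|W\|_{\omega'}\le e^{-\ell^{3/2}}$ on a fixed interval $[-s_0,s_0]$. We enlarge this interval step by step.

Fix $L>0$. Suppose that $\|W\|_{\omega'}\le e^{-m}$ on $[-s_1,s_1]$, where $s_1\ge s_0$ and $m$ is large. For $\xi=2m\log m/L$, \eqref{thetalog} gives $\theta(\xi)\ge m$. Let $W_\xi$ be defined like $W$, with $\Pi_\xi u$ in place of $u$. It is entire, bounded by $e^{\xi|\operatorname{Im}s|}$, and within $e^{-m}$ of $W$ on $\R$. Apply the two-constants theorem in the disc $|s-s_1|<2h$, slit along $[s_1-2h,s_1]$, where $h\le s_0$. There is an absolute constant $\vartheta\in(0,1)$ such that
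\[
\|W_\xi(s)\|_{\omega'}\le(2e^{-m})^\vartheta e^{2h\xi}\qquad\text{for }|s-s_1|\le h .
\]
Take $h=\vartheta m/(4\xi)=\vartheta L/(8\log m)$. Then $\|W\|_{\omega'}\le e^{-\vartheta m/3}$ on $[-s_1-h,s_1+h]$.

Starting from $m=\ell^{3/2}$, we can make $c\log\ell$ such steps while keeping $m\ge\ell^{5/4}$. The total gain in length is at least $c'L$, where $c,c'>0$ are absolute. Let $C_0$ be as in (F3), and choose $L$ with $c'L\ge8C_0$. For large $\ell$ we obtain
\[
\|W(s)\|_{\omega'}\le e^{-m}\quad\text{for }|s|\le8C_0,\qquad\text{where now }m=\ell^{5/4}.
\]

Put $t=16C_0^2/m$ and $\xi=m/(4C_0)$, so that $t\xi^2=m$. The formula
\[
e^{t\Delta}=(4\pi t)^{-1/2}\int_\R e^{-s^2/4t}\cos(s\sqrt{-\Delta})\,ds
\]
gives $\|e^{t\Delta}u\|_{\omega'}\le2e^{-m}$, hence $\|\Pi_\xi e^{t\Delta}u\|_{\omega'}\le3e^{-m}$. By (F3),
\[
\|\Pi_{\xi/2}u\|\le e^{m/4}\|\Pi_\xi e^{t\Delta}u\|\le3C_0e^{-m/2}.
\]
Finally $\|u-\Pi_{\xi/2}u\|\le e^{-\theta(\xi/2)}\le e^{-m/\log m}$ by \eqref{thetalog}. So $\|u\|\le e^{-\ell}$ for large $\ell$.
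\end{proof}

\subsection{Proof of Theorem \ref{t:null}(1)}

We use an iteration of Lebeau--Robbiano type \cite{LR}, indexed by generations instead of time intervals. The next lemma removes one cohort at an early age while keeping its offspring very small.

\begin{lemma}\label{l:cohort}
Let $\delta_n=n^{-5/4}$. For large $n$ there is a linear map $b\mapsto w_n[b]$ from $L^2(\Omega)$ to $L^2(\omega\times(0,\delta_n))$, of norm at most $e^{3n^{9/4}}$, such that the solution $Y=Y_n[b]$ of $Y'=\Delta Y+\one_\omega w_n[b]$, $Y(0)=b$, satisfies
\[
Y(\delta_n)=0,\qquad\kappa(a)\|Y(a)\|\le e^{-n^{3/2}/2}\|b\|\quad(0<a\le\delta_n).
\]
\end{lemma}

\begin{proof}
Take $\Gamma$ from Lemma \ref{l:quant} with $\ell=n^{3/2}$, and let $\eta=e^{-2\ell^{3/2}}$. On $(0,\delta_n/2)$ use the control $\eta^{-1}\one_{a<\eta}\Gamma b$. We claim that, on this interval,
\[
\kappa(a)\|Y(a)-e^{a\Delta}(b+\one_\omega\Gamma b)\|\le C\eta\|\Gamma b\|_\omega .
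\]
Indeed, $L_\rho=\infty$ implies $\kappa(a)\le Ca$, which settles the case $a\le2\eta$. For $a>2\eta$ we use in addition $\|e^{(a-s)\Delta}-e^{a\Delta}\|\le2\eta/a$ for $0\le s\le\eta$.

By \eqref{factor} and Lemma \ref{l:quant}, $\kappa(a)\|Y(a)\|\le2e^{-\ell}\|b\|$ for $a\le\delta_n/2$. Since $\rho$ is bounded, $\|Y(\delta_n/2)\|\le e^{C/\delta_n-\ell}\|b\|$. On $(\delta_n/2,\delta_n)$ use the null control of (F2). Both this control and the state are bounded by $e^{C'/\delta_n-\ell}\|b\|$. As $1/\delta_n=o(\ell)$, the lemma follows.
\end{proof}

Fix $\delta\in(0,\min(a_0,1))$ with $A-a_0+2\delta<T$, and a large $n_1$ with $\sum_{n\ge n_1}\delta_n<\delta$.

First consider the initial population, with no births. By (F2), applied along the characteristics, a control $w^0$ removes within time $\delta$ all cohorts of initial age below $a_0-\delta$. The other cohorts reach age $A$ by time $A-a_0+\delta$. So the resulting density $y^0$ vanishes after that time.

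Put $b_{n_1}=\int_0^A\beta y^0da$. For $n\ge n_1$, with all functions extended by zero, define
\[
y^n(a,t)=\pi(a)Y_n[b_n(t-a)](a),\qquad w^n(a,t)=\pi(a)w_n[b_n(t-a)](a),\qquad b_{n+1}=\int_0^A\beta y^nda .
\]
Then $y^n$ solves the first two equations of \eqref{sys}, with control $w^n$, births $b_n$ and zero initial datum. Lemma \ref{l:cohort} gives, in the $L^2$ norms over all variables,
\[
\|b_{n+1}\|\le Ce^{-n^{3/2}/2}\|b_n\|,\qquad\|w^n\|+\sup_t\|y^n(t)\|\le Ce^{3n^{9/4}}\|b_n\| .
\]
Thus $\|b_n\|\le Ce^{-cn^{5/2}}\|y_0\|$. Since $5/2>9/4$, the series $y=y^0+\sum y^n$ and $w=w^0+\sum w^n$ converge. The births of $y$ are $\sum b_n=\int_0^A\beta y\,da$, so $y$ solves \eqref{sys} with $v=0$. The control acts only at ages below $a_0$. Each generation extends the time support by at most $\delta_n$, so $y(T)=0$. \qed

\subsection{Proof of Theorem \ref{t:null}(2)}

We truncate hidden modes with very negative eigenvalues. Choose small ages $a_m\downarrow0$ with $\rho(a_m)|\log a_m|\le2^{-m}$, and set
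\[
\rho_1(a)=a^{1/4}+2\sum_{m\ge1}\rho(a_m)\one_{a\ge a_m^5}.
\]
This function is nondecreasing and satisfies the Dini condition. Moreover $\rho_1\ge2\rho$ on each interval $[a_m^5,a_m]$.

Choose disjoint closed balls $\overline B_i$, $i\ge1$, in a compact subset of $\Omega\setminus\overline\omega$. Fix $i$, and let $p,k,q$ be given by Proposition \ref{p:main} for $\rho_1$ and $B_i$. Let $\chi_1$ be smooth with values in $[0,1]$, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. With $\Lambda=a_m^{-2}$, put
\[
\beta_{i,m}=\chi_1(a/a_m^5)\frac{e^{-\Lambda a}k}\pi,\qquad\varphi=\frac{e^{-\Lambda a}p}\pi,\qquad R=\big(1-\chi_1(a/a_m^5)\big)\frac{e^{-\Lambda a}kq}\pi .
\]
We record three estimates as $m\to\infty$.
\begin{itemize}
\item For $a\ge a_m^5$ we have $\Lambda a+\rho_1(a)^2/a\ge2\rho(a)^2/a$. For $a\le a_m$ this follows from $\rho_1\ge2\rho$. For $a\ge a_m$ it follows from $\Lambda a\ge1/a_m\ge2\rho(a_m)^2/a_m$. Also $\Lambda a+\rho_1(a)^2/a\ge\Lambda a+a^{-1/2}$, which tends to infinity uniformly in $a$. Hence $\beta_{i,m}\le\kappa$ for large $m$.
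\item The function $k$ is flat at $a=0$, and the $j$-th derivative of $\chi_1(a/a_m^5)e^{-\Lambda a}$ is $O(a^{-j}e^{-\Lambda a/2})$. Hence $\pi\beta_{i,m}\to0$ in $C^\infty$.
\item $\|\varphi\|\ge c_i\Lambda^{-1/2}$ because $q\not\equiv0$, while $\|R\|\le C_i\exp(-(2a_m^5)^{-1/2})=C_i\exp(-\Lambda^{5/4}/\sqrt2)$.
\end{itemize}
So we can choose $m=m(i)$ with
\[
\beta_{i,m}\le\kappa,\qquad\|\pi\beta_{i,m}\|_{C^i}\le2^{-i},\qquad e^{i\Lambda}\|R\|\le\|\varphi\|/i .
\]
Let $\beta=\sum_i\beta_{i,m(i)}$. Then $\beta\in\cB_\rho$ and $\pi\beta\in C^\infty$. For each $i$ and all controls, Lemma \ref{l:dual} gives
\[
\frac d{dt}\langle y,\varphi\rangle=-\Lambda\langle y,\varphi\rangle-\langle y,R\rangle .
\]
Suppose that the system is null controllable in time $T$. By the closed graph theorem and \eqref{wp}, each $y_0$ can be steered to zero with $\sup_t\|y(t)\|\le C\|y_0\|$, where $C$ does not depend on $y_0$. Take $y_0=\varphi$ with $i\ge T$. Integrating the identity above gives
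\[
\|\varphi\|^2\le CTe^{\Lambda T}\|\varphi\|\|R\|\le\frac{CT}i\|\varphi\|^2 .
\]
This is false for large $i$. \qed

\section{Open Problems and Comments}\label{s:open}

A period of infertility matters because diffusion smooths each cohort before it reproduces. Condition \eqref{nondini} says that enough smoothing remains to make the adjoint state at age zero quasi-analytic. Several questions are left open.
\begin{itemize}
\item Null controllability for $0<L_\rho<\infty$. The proof of Lemma \ref{l:quant} suggests that the answer depends on the geometry of $\Omega$ and $\omega$.
\item The proof of Theorem \ref{t:pos} uses only the monotonicity of $\rho(a)^2/a$, and that of Theorem \ref{t:neg} only the monotonicity of $\rho$. We do not know whether the first condition alone gives the equivalence.
\item The fertility in Theorem \ref{t:neg} is not of the form $\beta_1(x)\beta_2(a)$. Can such a product have a hidden mode?
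\item Our counterexamples are special constructions. We do not describe the generic behaviour below the threshold, and we do not treat positivity constraints on the state.
\end{itemize}

\appendix
\section{Proof of Lemma \ref{l:bump}}\label{app}

We join separated solutions $e^{st}h(X)$ by a slow deformation, an idea familiar from the quasi-static method of \cite{CT}. We then add explicit pieces that start and end at zero.

Let $h_*(X)=\exp(-1/(4-|X|))$ for $|X|<4$, and $h_*=0$ elsewhere. A \emph{profile} is an even function $h\in C^\infty(\R)$ that equals $h_*$ outside a compact subset of $(-4,4)$. For $s\in\R$, let $\cW_s$ be the set of profiles such that
\[
sh-h''=(1-X^2)K_h,\qquad K_h\text{ smooth and positive on }(-4,4).
\]
This set is convex. Since $h_*$ and $h_*'$ are $o(h_*'')$ at $\pm4$, each $h\in\cW_s$ satisfies $|h|+|h'|+|h''|\le CK_h$.

\smallskip
{\bf Step 1: $\cW_s$ is never empty.} Let $c_s(X)=\cosh(\sqrt s\,X)$. The function $(1-X^2)c_s$ takes both signs on $(0,4)$. Otherwise $c_s$ would change sign there exactly at $X=1$. That forces $c_s=\cos(\pi X/2)$, which changes sign again at $X=3$.

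Choose an even smooth function $K$, positive on $(-4,4)$ and equal to $(sh_*-h_*'')/(1-X^2)$ outside a compact subset. By adding a nonnegative even bump we arrange that $\int_0^4(1-X^2)Kc_s\,dX=0$. Solve $sh-h''=(1-X^2)K$ with $h=h_*$ near $4$. Green's formula shows that $h'(0)$ equals this integral. So $h$ is even, and $h\in\cW_s$.

\smallskip
{\bf Step 2: varying $s$.} Let $\eta(X)=\eta_0(|X|-1)$, where $\eta_0\in C_c^\infty(-\frac12,\frac12)$ equals $X^2/2$ near $0$. If $h\in\cW_s$ and $|\delta|$ is small, then
\begin{equation}\label{perturb}
h+\delta h(1)\eta\in\cW_{s+\delta}.
\end{equation}
Indeed, the source changes by $\delta\big(h+h(1)((s+\delta)\eta-\eta'')\big)$. This vanishes at $\pm1$, and its quotient by $1-X^2$ is at most $C|\delta|K_h$ in modulus.

\smallskip
{\bf Step 3: two special profiles.} Choose a profile $h^0$ that is constant on $[0,\frac14]$ and such that $-(h^0)''/(1-X^2)$ is smooth and positive on $(\frac14,4)$. It suffices to prescribe such a second derivative with integral zero on $(0,4)$. This profile is nonincreasing and positive on $[0,4)$. For small $s_+>0$,
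\[
h_+=h^0+s_+h^0(1)\eta\in\cW_{s_+}.
\]
On $|X|\le\frac12$ this follows from $s_+h^0-(h^0)''>0$, and elsewhere from the computation of Step 2.

Next choose a profile $h_-$ that is negative on $[0,1)$, positive on $(1,4)$, and equal to $|X|-1$ near $\pm1$. Then $h_-''/h_-$ is smooth and bounded below on $(-4,4)$, and $-h_-/(1-X^2)$ is positive there. So $h_-\in\cW_{s_-}$ for some $s_-<0$.

By Step 1, \eqref{perturb}, convexity and a finite partition of unity, there is a smooth family $h_s\in\cW_s$, $s_-\le s\le s_+$, with $h_{s_\pm}=h_\pm$. Its members all equal $h_*$ outside one compact subset of $(-4,4)$.

\smallskip
{\bf Step 4: the middle piece.} Let $s(\tau)\in[s_-,s_+]$ be smooth, equal to $s_+$ for $\tau\le0$ and to $s_-$ for $\tau\ge1$. Put $h=h_{s(\tau)}$, and denote $\partial_\tau$ by a dot. With $\tau=\epsilon t$, and $m>0$ solving $m'=s(\epsilon t)m$, set
\[
U=m(t)\big(h+\epsilon\,\dot h(1)\,\eta\big).
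\]
Then
\[
U_t-U_{XX}=m\Big[(1-X^2)K_h+\epsilon\big(\dot h+\dot h(1)(s\eta-\eta'')\big)+\epsilon^2\,\ddot h(1)\,\eta\Big].
\]
The terms in $\epsilon$ vanish at $X=\pm1$ and outside a fixed compact subset of $(-4,4)$. For small $\epsilon$ the source is therefore $(1-X^2)K$, with $K\ge\frac12mK_h$ and $|U_X|+|U_{XX}|\le CK$. This piece begins as a positive multiple of $e^{s_+t}h_+$ and ends as a positive multiple of $e^{s_-t}h_-$.

\smallskip
{\bf Step 5: the initial piece.} Let $W(Z)=h_+(\max(Z,0))$ and $D=(s_+W-W'')/(1-Z)$. Both are smooth with bounded derivatives, $D\ge0$, and $|W'|+|W''|\le CD$.

Let $\lambda_0\ge1$ be smooth on $(0,\infty)$, equal to $1/t$ near $0$ and to $1$ for large $t$. Put $\lambda(t)=\lambda_0(\epsilon t)$, so that $|\lambda'|\le C\epsilon\lambda^3$. Let $m>0$ solve $m'=s_+\lambda^2m$. For $t>0$ set
\[
U=m(t)W(Z),\qquad Z=1+\lambda(t)(|X|-1).
\]
This function is supported in $|X|\le4$. It is smooth, since $W$ is constant for $Z\le\frac14$. We compute
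\[
U_t-U_{XX}=m\,(1-|X|)\big(\lambda^3D-\lambda'W'\big)(Z).
\]
For small $\epsilon$ this equals $(1-X^2)K$, with $K$ smooth and $K\ge m\lambda^3D(Z)/10$. Hence $|U_X|+|U_{XX}|\le CK$. Near $t=0$ we have $m=c\exp(-s_+/(\epsilon^2t))$, so $U$ and $K$ extend smoothly by zero to $t\le0$. For large $t$, $U$ is a positive multiple of $e^{s_+t}h_+$.

\smallskip
{\bf Step 6: the final piece.} Take $U=m(t)h_-$ with $m>0$ and $m'\le s_-m$ on an interval $(t_0,t_1)$. We require equality near $t_0$, and $m=c\exp(-1/(t_1-t))$ near $t_1$. Then
\[
K=mK_{h_-}+(s_-m-m')\,\frac{-h_-}{1-X^2}\ge mK_{h_-}.
\]
So $|U_X|+|U_{XX}|\le CK$, and both $U$ and $K$ extend smoothly by zero to $t\ge t_1$.

\smallskip
After translations in time and multiplication by positive constants, the three pieces agree on overlapping intervals and define a smooth compactly supported function $U$. We place $[-1,1]$ inside the middle piece, where $K>0$ for $|X|<4$. \qed

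\end{document}
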